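# The Rehearsal Capacity of Single-Layer MeMo

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal retrieval rule of single-layer MeMo is a vote weighted by positional Hamming similarity (Straziota, 2026). A repeated example votes repeatedly, so one can try to correct errors by *rehearsal*, that is, by storing some examples more often than others. We determine how many random associations can be recalled without error in this way. For vocabulary size $n$ and every fixed context length $h\ge16$, there is a sharp threshold at
$$M=\mu_h^{1/h}\,n^{2-1/h},\qquad \mu_h=\min_{0<x<1}\frac{-\ln(1-x)}{x^h}.$$
Below it, polylogarithmically many repetitions give perfect recall. Above it, no choice of multiplicities does. No linear classifier on the same features exceeds this capacity by more than a factor $e$. We also find the sharp threshold when $h$ is proportional to $\ln n$, where one round of rehearsal suffices.

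## 1 Introduction

A correlation matrix memory learns by adding one outer product per observation (Anderson, 1972; Kohonen, 1972). MeMo builds a language model from this operation (Zanzotto et al., 2025). Straziota (2026) showed that its single-layer form is a random sketch of a count-weighted Hamming-kernel classifier, and bounded the error of the sketch.

Even an exact sketch can fail on a stored example, because partial matches with other contexts can outvote the true label. The architecture offers a remedy that needs no new operation: store the example again. The extra copies, however, also vote on other queries. This raises three questions. How large a dataset can repetition make error-free? How many repetitions suffice? How much more could be stored by training the weights freely?

We study these questions for random data and fixed $h$. The decisive obstacle is a *cover*: $h$ examples with a common wrong label that together match every position of a stored context. We show that, for $h\ge16$, the rehearsal threshold equals the threshold of a peeling process on covers, and that $O(\ln^6 n)$ copies per example suffice. For $h=16$ the threshold is about $1.11\,n^{31/16}$. Just below it, a single pass recalls less than $0.5\%$ of the examples on average, while rehearsal recalls all of them. Free training of all $hn^2$ weights cannot go beyond $e\,n^{2-1/h}$.

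For $h\sim\kappa\ln n$ the mechanism changes. The threshold becomes $M=\lambda n^2$, where $\kappa[(1+\lambda)\ln(1+1/\lambda)-1]=1$.

**Related work.** Wang, Cruz and Mulligan (1990; 1991) introduced repeated storage for bidirectional associative memories and chose the multiplicities by linear programming. With two labels, repeating misclassified examples is the perceptron algorithm. With more labels, the perceptron also subtracts from the wrong class, which rehearsal cannot do. We know of no earlier sharp threshold under this restriction.

The order $n^{2-1/h}$ is that of the classical estimate for clipped sparse memories (Willshaw et al., 1969), which tolerates a constant fraction of errors. Gripon et al. (2016) analyze fixed learning rules at logarithmic sparsity. Nadal and Rau (1991) compute the capacity of freely trained Potts perceptrons with a fixed alphabet and many inputs.

The closest recent result is that of Barnfield et al. (2026). With Gaussian embeddings and one key per label, they prove that the best linear memory needs $2\ln n$ parameters per association, a value also predicted by Giorlandino et al. (2026). They repair a correlation matrix memory in a reserved block of coordinates, and prove their converse by a dual certificate. Section 5 follows a similar outline, but may change only multiplicities.

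The number $\mu_h$ is the mean degree at which a random $(h+1)$-uniform hypergraph acquires a 2-core (Molloy, 2005). That theorem does not apply here, because covers share tokens and are strongly dependent. Our converse adapts the local method of Riordan (2008).

## 2 Preliminaries

**Notation and data model.** Let $\mathcal V=\{1,\dots,n\}$. Each label in $\mathcal V$ has $m$ examples, so there are $M=nm$ examples $(s_j,y_j)$. The *entries* $s_{j,r}$, $1\le r\le h$, are independent and uniform in $\mathcal V$. We write $\lambda=m/n$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

The *column* $(r,x)$ is the set of examples with token $x$ at position $r$. Its examples with label $c$ form a *cell*, of size $N_{c,r}(x)$. Let $O_{ij}$ be the number of positions where $s_i$ and $s_j$ agree. Put $\chi_j=\sum_{i\ne j:\,y_i=y_j}O_{ij}$, and call $j$ *isolated* if $\chi_j=0$.

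**The count rule.** The positional Hamming kernel is $K_H(s_i,s_j)=O_{ij}/h$. If example $i$ is stored $\alpha_i$ times, the ideal score of label $c$ is $S_c(s_j)=\sum_{i:y_i=c}\alpha_iK_H(s_i,s_j)$. We use the rescaled margins
$$\Delta_{jc}=\sum_{i:y_i=y_j}\alpha_iO_{ij}-\sum_{i:y_i=c}\alpha_iO_{ij},\qquad c\ne y_j .$$

**Probabilistic tools.** Besides the Chernoff and McDiarmid inequalities, we use two standard facts. By Le Cam's inequality, a sum of independent indicators with means $p_i$ is within total variation distance $\sum p_i^2$ of the Poisson law with the same mean. By the van den Berg–Kesten–Reimer inequality (Reimer, 2000), on a finite product probability space, the probability that events $A_1,\dots,A_h$ are certified by pairwise disjoint sets of coordinates is at most $\prod_r\mathbb P(A_r)$.

## 3 Problem Formulation

Example $j$ is *recalled* if $\Delta_{jc}>0$ for every $c\ne y_j$. Thus ties count as errors.

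**Problem (Perfect recall by rehearsal).** Find positive integers $\alpha_1,\dots,\alpha_M$ under which every example is recalled.

A *cover* of $j$ is a tuple $(i_1,\dots,i_h)$ of examples with a common label different from $y_j$, such that $s_{i_r,r}=s_{j,r}$ for every $r$. Its members need not be distinct.

**Lemma 1.** *Suppose that $K\neq\emptyset$ is a set of isolated examples, each with a cover inside $K$. Then no multiplicities give perfect recall.*

*Proof.* Choose $j\in K$ with the smallest multiplicity, and let $c$ be the label of its cover. Then $\Delta_{jc}\le h\alpha_j-\sum_r\alpha_{i_r}\le0$. ∎

This suggests a peeling process. Let $K_0$ contain all examples, and let $K_{t+1}$ contain those with a cover inside $K_t$. These sets decrease with $t$.

## 4 Analysis

Fix $h\ge2$ and $\mu>0$, and set $m=\lfloor\mu^{1/h}n^{1-1/h}\rfloor$. Then $n\lambda^h=\mu-O(1/m)$. Constants may depend on $h$ and $\mu$. The analysis has four steps.

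1. Section 4.1 approximates the covers near an example by a branching process.
2. Section 4.2 constructs the obstruction of Lemma 1 when $\mu>\mu_h$.
3. Section 4.3 shows that peeling removes everything when $\mu<\mu_h$.
4. Section 4.4 handles the rare labels that receive more than $h$ votes.

Section 4.5 combines these steps.

### 4.1 Local Structure

Let $T$ be the random tree in which each node has a Poisson$(\mu)$ number of *families*, each of $h$ children. Mark some nodes at depth $t$. A node at that depth is *supported* if it is marked. A shallower node is supported if all members of one of its families are supported. Under independent marks of probability $p$, the root is supported with probability $g^t(p)$, the $t$-th iterate of
$$g(x)=1-e^{-\mu x^h}.$$

We reveal the data gradually, keeping a list of at most $Q=e^{\sqrt{\ln n}}$ examples. To *open* a listed example, reveal each of its unknown entries and the membership of the corresponding columns. Given the history, the unknown entries remain independent. Each is uniform over the tokens not yet revealed at its position.

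Put $\tau=n^{-1/(4h)}$. A history is *regular* if the revealed columns satisfy the following conditions.

- In each column, the number of examples and the number of labels occurring exactly once are both $(1\pm\tau)m$.
- Each cell, and each intersection of two columns, has at most $\ln n$ examples.

By Chernoff bounds, these conditions hold for all columns with probability $1-n^{-\omega(1)}$.

An example is *fresh* if none of its entries is known, or if exactly one is known and no other example in that column has its label. Opening a fresh example $j$ is *clean* if both of the following hold.

1. Every other example in a new column had no known entry and lies in only one new column. Its label is not that of a listed example or of an example that already had two known entries.
2. Every label other than $y_j$ that occurs in all $h$ columns of $j$ occurs exactly once in each.

After a clean opening, $j$ is isolated, and its covers consist of distinct, unlisted, fresh examples. Other listed fresh examples remain fresh.

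To *explore* from $j$ to depth $L$, list and open $j$, list the members of its covers, and continue breadth first. Nodes at depth $L$ are not opened. The exploration is aborted if an opening is not clean, the history becomes irregular, or the tree would exceed $Q^{1/3}$ nodes.

An exploration that succeeds after some history also succeeds from the empty history, with the same tree. Indeed, freshness supplies the conditions on the root's known column, and the remaining conditions only become weaker.

**Lemma 2.** *Let $L=O(\ln\ln n)$. Condition on a regular history with at most $Q/2$ listed examples. An exploration from a fresh example can be coupled with $T$ so that, with probability $1-o(1)$ uniformly in the history, it succeeds and produces $T$ up to depth $L$.*

*Proof.* Consider an opening with one known entry. Condition 1 excludes $n^{o(1)}m$ examples from the new columns, and each enters one with probability $O(1/n)$. Some other example enters two new columns with probability $O(M/n^2)$. So condition 1 fails with probability at most $n^{o(1)}\lambda=O(\tau)$. Condition 2 fails with probability $O(\tau m\lambda^{h-1}+m\lambda^h)=O(\tau)$.

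Each label has at least $m-Q\ln n$ unknown entries at each position. Hence each label other than $y_j$ enters all $h-1$ new columns with probability $(1+O(\tau))\lambda^{h-1}$, independently of the other labels. The known column contains $(1+O(\tau))m$ labels. By Le Cam's inequality, the number of covers is within total variation distance $O(\tau)$ of Poisson$(\mu)$. With no known entry, the same calculation uses $n-1$ labels and $h$ new columns.

The errors sum to $O(Q\tau)=o(1)$. The first $L$ levels of $T$ have polylogarithmic expected size, so they exceed $Q^{1/3}$ nodes with probability $o(1)$. ∎

### 4.2 An Obstruction Above the Threshold

Assume $\mu>\mu_h$. The function $-\ln(1-x)/x^h=\sum_{k\ge1}x^{k-h}/k$ is strictly convex and diverges at both ends of $(0,1)$. Therefore $g(x)>x$ on an interval $(x_-,x_*)$, and $g^t(p)\to x_*$ for all $p>x_-$. Fix $x_-<p_0<p_1<x_*$.

Let $f_t$ be the conditional probability, given $T$, that the root is unsupported under independent $p_0$-marks at depth $t$.

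**Lemma 3.** *There is $L=O(\ln\ln n)$ such that $\mathbb P(f_L\le n^{-4})\ge p_1$.*

*Proof.* Let $A_t$ be the event that the root is supported when all nodes at depth $t$ are marked. We have $\mathbb P(A_t)\ge x_*$ and $\mathbb E[f_t\mathbf 1_{A_t}]=g^t(1)-g^t(p_0)\to0$. So for every $\theta>0$, some $t$ satisfies $\mathbb P(f_t\le\theta)\ge p_1$.

Now use $p_1$-marks at depth $k$. Suppose that the root is supported but loses its support when some single mark is deleted. Then thinning the marks to density $p_0$ destroys its support with probability at least $1-p_0/p_1$. This situation therefore has probability at most
$$\frac{g^k(p_1)-g^k(p_0)}{1-p_0/p_1}\longrightarrow0 .$$
Hence there are constants $k,B$ such that, with probability at least $p_1$, depth $k$ has at most $B$ nodes and the root stays supported after deleting any one mark.

Apply this with a node marked when its own subtree has $f_t\le\theta$. On the preceding event, the root can be unsupported only if two such nodes are. Thus $\mathbb P(f_t\le\theta)\ge p_1$ implies $\mathbb P(f_{t+k}\le B^2\theta^2)\ge p_1$. Start from $\theta=1/(2B^2)$ and iterate $O(\ln\ln n)$ times. ∎

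**Lemma 4.** *If $\mu>\mu_h$, a set as in Lemma 1 exists w.h.p.*

*Proof.* Call $j$ *robust* if its exploration to depth $L$ from the empty history succeeds and yields a tree with $f_L\le n^{-4}$. By Lemmas 2 and 3, exploring from a fresh example certifies it as robust with conditional probability at least $p_0$. Exploring successively from $\lfloor Q^{1/3}\rfloor$ examples with no known entries shows that a robust example exists w.h.p.

Fix $j$ and condition on an exploration that shows it is robust. Explore in turn from each of its nodes at depth $L$, skipping those that are no longer fresh. In one opening, waiting nodes acquire a new known entry independently, each with probability at most $2h/n$. So three or more are skipped with probability at most $(2hQ^2/n)^3=n^{-3+o(1)}$.

As long as the history is regular, we can couple these explorations with independent $p_0$-marks so that every marked node is robust or skipped. The probability that the root is unsupported after deleting some set of at most two marks is at most $Q^2(1-p_0)^{-2}n^{-4}$.

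A union bound over $M\le n^2$ examples shows that, w.h.p., every robust example is supported by its robust nodes at depth $L$. Let $K$ consist of the nodes supported in this sense, over the trees of all robust examples. Every member of $K$ is isolated and has a cover inside $K$. ∎

### 4.3 Peeling Below the Threshold

We first bound the coincidences in small configurations. An *expansion* starts from a nonempty subset $Z$ of a cell, with $Y=Z$ and $F=\emptyset$. A step chooses $j\in Y\setminus F$ and a label $c\ne y_j$. For each position $r$, it chooses a set $H_{j,r}$ of examples with label $c$ that agree with $j$ at $r$, with at least one set nonempty. It then adds $j$ to $F$ and these sets to $Y$.

Each triple $(j,r,i)$ with $i\in H_{j,r}$ is a *hit*. Order the hits within a step arbitrarily. The hit that brings an example into $Y$ is *first*, and all other hits are *repeated*.

**Lemma 5.** *W.h.p., every cell has at most $2h$ examples, and every expansion with $|Y|\le\sqrt{\ln n}$ admits an integer $q\ge0$ such that:*

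*(a) $|Y|-h|F|+hq\le2h$;*

*(b) at most $q$ steps use a label already present in $Y$;*

*(c) apart from at most $q$ exceptions, the repeated hits lie in at most $q$ of the sets $H_{j,r}$.*

*Proof.* For a set $Y$, let $\mathrm{lab}(Y)$ be its number of labels, and let $\mathrm{rk}(Y)=\sum_r\bigl(|Y|-|\{s_{j,r}:j\in Y\}|\bigr)$. On $k$ examples there are at most $k^{(h+1)k}$ patterns of equal labels and tokens. The expected number of occurrences of a pattern is at most $n^{\mathrm{lab}-\mathrm{rk}}m^k$. This is at most $O(1)^kn^{-1/h}$ if the pattern violates
$$h\,\mathrm{rk}(Y)\le(h-1)|Y|+h\,\mathrm{lab}(Y).\tag{1}$$
So w.h.p. (1) holds whenever $|Y|\le\sqrt{\ln n}$. In particular, no cell contains $2h+1$ examples.

Given an expansion, flag the entries of $Z$ in their common column. In each step, flag all entries of $j$, and then the entry $(i,r)$ of each hit. Define:

- $q_1$, the number of repeated hits that flag a new entry;
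- $q_2$, the number of entries of the chosen examples $j$ that are newly flagged, at the start of their step, in a column already containing a flag;
- $q_3$, the number of steps whose label was already present.

The rank is at least the number of entries flagged in a column that already contained a flag. Thus $\mathrm{rk}(Y)\ge|Y|-1+q_1+q_2$. Also $\mathrm{lab}(Y)=1+|F|-q_3$. With $q=q_1+q_2+q_3$, inequality (1) gives (a), and (b) is immediate.

Consider a repeated hit $(j,r,i)$ not counted by $q_1$. Its entry was flagged before the step, so its label and its column had both appeared already. The entry $(j,r)$ is then counted by $q_2$, or was counted by $q_1$, or is the entry through which $j$ joined $Y$. The last case occurs at most once in each step counted by $q_3$. This proves (c). ∎

**Lemma 6.** *If $h\ge16$ and $\mu<\mu_h$, there is $D$ with $(h+1)^D=O(\ln^6n)$ such that $K_D=\emptyset$ w.h.p.*

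*Proof.* A *full tree* of depth $d$ assigns one cover to each node of depth less than $d$, with the members of that cover as its children. Let $\pi_d$ be the probability that a given example roots a full tree whose nodes are distinct examples. By symmetry, conditioning on the root's context does not change $\pi_d$.

Lemma 2 gives $\pi_t\le g^t(1)+o(1)$ for fixed $t$. Moreover $g^t(1)\to0$, since $g(x)<x$ on $(0,1]$.

There are at most $nm^h$ choices for the root's cover, and each is a cover with probability $n^{-h}$. Condition on the contexts of the root and of these $h$ examples. Their subtrees use disjoint sets of the remaining examples, so Reimer's inequality gives $\pi_{d+1}\le\mu\pi_d^h$. Starting from a large fixed $t$, we obtain $\pi_d\le n^{-3}$ for some $d$ with $h^d=O(\ln n)$. So w.h.p. every full tree of depth $d$ repeats an example.

Set $D=5d$, which has the required size because $(h+1)^5\le h^6$. Suppose $K_D\neq\emptyset$. For every $j\in K_1$, take the largest $t\le D$ with $j\in K_t$, and fix a cover of $j$ inside $K_{t-1}$. Consider an expansion of size $O(d)$ that starts from one example of $K_D$ and uses these covers.

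If it has $w$ repeated hits, then $|Y|=1+h|F|-w$. Lemma 5(c) gives $w\le2q$, and then Lemma 5(a) gives
$$w\le\frac{4h-2}{h-2}<5 .$$
In particular, $Y\setminus F$ is never empty.

Choose $v\in Y\setminus F$. The fixed covers generate a full tree of depth $d$ at $v$, so two different paths from $v$ end at the same example. Expand, in order, the nonfinal nodes on these paths that have not yet been expanded. This creates a repeated hit, since otherwise both paths would lie in a newly created tree. Each such stage moves at most $d$ levels down the sequence $K_t$, so we can perform five stages. This contradicts $w<5$. ∎

### 4.4 Repairing Excess Votes

Peeling breaks the ties caused by covers. Some wrong labels receive more than $h$ votes, and the affected examples need a substantial increase in multiplicity. We must show that these increases do not cascade.

Assume $h\ge16$, and set
$$\varepsilon=\frac1{4h},\qquad \zeta=\frac1{16h^4(h+1)^D},\qquad a_j=\max\Bigl\{\frac38,\ 1-\frac{3\chi_j}{8h}\Bigr\}.$$
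The base weight $a_j$ is lower for examples that receive help from their own class. If $\alpha_i\ge a_i$ for all $i$, then
$$\sum_{i:y_i=y_j}\alpha_iO_{ij}\ge h\alpha_j+\tfrac38\chi_j\ge h+h(\alpha_j-a_j).\tag{2}$$

For $c\ne y_j$, call $(j,c)$ *doubled* if some column of $j$ contains two examples with label $c$. Given increments $u_i\ge0$, put $b_i=a_i+1.1u_i$ and
$$\Phi_{jc}=\sum_{i:y_i=c}O_{ij}b_i-h+\varepsilon\mathbf 1\{(j,c)\text{ doubled}\}.$$

**Repair procedure.** Start from $u=0$. While some pair satisfies $\Phi_{jc}\ge h(u_j+\zeta)$, increase $u_j$ by $\zeta$ and record $c$ as the current *reason* $c(j)$.

**Lemma 7.** *On the event of Lemma 5, and for large $n$, the procedure terminates with every $u_j\le3$.*

*Proof.* Since each $\Phi_{jc}$ is nondecreasing in time, every $j$ with $u_j>0$ always satisfies
$$hu_j\le\Phi_{j,c(j)}.\tag{3}$$
For a nonempty subset $Z$ of a cell, form an expansion as follows. Expand every reached example with $u_j>0$, using its reason and taking the whole cells as the sets $H_{j,r}$. Call the resulting set $Y$ the *closure* of $Z$. We prove by induction on time that, for all $Z$,
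$$(h-1.1)\sum_{j\in Y}u_j\le2h-|Z|,\qquad |Y|\le C\ln(1/\zeta),\tag{4}$$
where $C$ depends only on $h$. This holds initially.

*Bounds after one more step.* By (4), every $b_i\le3.4$. Each member of a cell of size $t\le2h$ has $\chi_i\ge t-1$. So the sum of $b_i$ over that cell is at most
$$t\max\Bigl\{\frac38,1-\frac{3(t-1)}{8h}\Bigr\}+1.2\Bigl(2-\frac th\Bigr)\le\max\Bigl\{\frac{3h}4,\frac{2h}3+1.4\Bigr\}\le h-3.9 .$$
Here we used $h\ge16$. After one more step, every $b_i\le3.5$ and every cell sum is at most $h-3.8$.

The new closure of $Z$ lies in the union of its old closure and the old closures of the at most $h$ cells in the new reason. Its size is therefore $O(\ln\ln n)$, and Lemma 5 applies.

*The first bound in (4).* Let $\nu$ be the number of $j\in F$ for which $(j,c(j))$ is doubled. Sum (3) over $F$. By Lemma 5(c), the repeated hits contribute at most $3.5q+(h-3.8)q$. Hence
$$h\sum_Yu_j\le\sum_{Y\setminus Z}b_i+(h-0.3)q-h|F|+\varepsilon\nu .$$
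By Lemma 5(b), at least $\nu-q$ doubled reasons introduce a new label. Each brings in two examples with $\chi_i\ge1$, so $\sum_{Y\setminus Z}(1-a_i)\ge3\varepsilon(\nu-q)$. Using Lemma 5(a) and $4\varepsilon\le0.3$, we obtain
$$(h-1.1)\sum_Yu_j+\varepsilon(q+\nu)\le2h-|Z|.$$
This proves the first bound, and also gives $q+\nu\le8h^2$.

*The second bound in (4).* Draw an arc $j\to i$ for each hit with $i\in F$. There are at most $|F|+(2h+1)q$ arcs. By (3), a vertex with no outgoing arc has a doubled reason. So all but $O(1)$ vertices have exactly one outgoing arc and a reason that is not doubled.

For such a vertex, (3) gives $hu_j\le1.1u_i$, so $u$ at least doubles along its arc. Since $\zeta\le u\le3$ on $F$, a path of such vertices has length $O(\ln(1/\zeta))$. Every vertex is reachable from $Z$, and $|Z|$ and all out-degrees are bounded. Thus $|F|$ and $|Y|$ are $O(\ln(1/\zeta))$, with constants independent of $C$.

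This completes the induction. Finally, (4) bounds every $u_j$ by $3$, so the procedure takes at most $3M/\zeta$ steps. ∎

### 4.5 Full Recall Guarantee

**Theorem 1 (Rehearsal capacity).** *Fix $h$ and $\mu>0$, and let $m=\lfloor\mu^{1/h}n^{1-1/h}\rfloor$.*

*(a) If $h\ge16$ and $\mu<\mu_h$, then w.h.p. there are positive integer multiplicities of size $O(\ln^6n)$ that give perfect recall. They can be found in polynomial time.*

*(b) If $h\ge2$ and $\mu>\mu_h$, then w.h.p. no nonnegative multiplicities give perfect recall.*

*Proof.* Part (b) follows from Lemmas 1 and 4.

For (a), let $\ell_j<D$ be the largest $t$ with $j\in K_t$, using Lemma 6. Let $u$ be the output of the repair procedure, and put
$$\eta=\frac1{16h^3},\qquad v_j=\eta\bigl(1-(h+1)^{-\ell_j}\bigr),\qquad\alpha_j=a_j+u_j+v_j .$$
Fix $j$ and $c\ne y_j$. With all sums over examples of label $c$, set
$$A=h+hu_j-\sum_iO_{ij}(a_i+u_i),\qquad U=\sum_iO_{ij}u_i .$$
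Inequality (2) and the termination condition give
$$\Delta_{jc}\ge A+hv_j-\sum_iO_{ij}v_i,\qquad A>0.1U+\varepsilon\mathbf 1\{(j,c)\text{ doubled}\}-h\zeta .$$
There are three cases.

1. *The pair is doubled.* Since $\sum_iO_{ij}\le2h^2$, we get $\Delta_{jc}>\varepsilon-h\zeta-2h^2\eta>0$.
2. *It is not doubled, and $\sum_iO_{ij}<h$.* Then also $A\ge1-U$. So $A\ge1/11-h\zeta$, and $\Delta_{jc}\ge A-h\eta>0$.
3. *It is not doubled, and $\sum_iO_{ij}=h$.* The matching examples form a cover. Since $j\notin K_{\ell_j+1}$, one member has $\ell_i\le\ell_j-1$. Thus $hv_j-\sum_iO_{ij}v_i\ge\eta(h+1)^{-\ell_j}\ge h\zeta$, and $\Delta_{jc}>0$.

Every $\alpha_j$ is a positive integer multiple of $\zeta$ and is at most $5$. Dividing by $\zeta$ gives the required multiplicities. ∎

Free training gains at most a constant factor. The proof uses the uniqueness argument of Chow (1961).

**Proposition 2.** *If $h\ge2$ and $\mu>e^h$, then w.h.p. no scores of the form $\sum_rw_{c,r}(s_r)$ make the correct label the unique winner on every example.*

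*Proof.* Shuffle the examples and condition on the contexts. The labeling is uniform among $M!/(m!)^n\ge n^M/(M+1)^n$ possibilities.

The total score $\sum_j\sum_rw_{y_j,r}(s_{j,r})$ depends on the labeling only through its count tables. A labeling realized by $w$ uniquely maximizes this total, so no other labeling has the same tables. There are at most $\binom{n+m}{m}^{nh}\le(e(1+1/\lambda))^{hM}$ collections of tables. The probability of realizability is therefore at most
$$(M+1)^n\bigl(e^h/\mu+o(1)\bigr)^M,$$
which tends to zero because $M\gg n\ln n$. ∎

Since $\mu_h>1$, the two capacities differ by a factor less than $e$ for every $h\ge16$.

**Remark (A single pass).** With equal multiplicities, an isolated example that has a cover is not recalled. By Lemma 2, the expected recalled fraction is at most $e^{-\mu}+o(1)$. We have $\mu_{16}\approx5.35$ and $e^{-\mu_{16}}<0.005$.

**Remark (Short contexts).** For every $h\ge2$ and $\mu<\mu_h$, rehearsal recalls a fraction $1-o(1)$ of the examples w.h.p. Use $\alpha_j=a_j+v_j$, with $\ell_j$ capped at $t$. A doubled pair with at most $h$ matches has $\sum_iO_{ij}a_i\le h-3\varepsilon$, and the other two cases are as above. So $j$ is recalled unless $j\in K_t$ or some wrong label has more than $h$ matches. This has probability at most $g^t(1)+o(1)$, and we let $t\to\infty$ slowly. For $h\le3$, duplicate contexts prevent perfect recall at this load. We have not proved perfect recall for $4\le h\le15$.

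## 5 Logarithmic Context Length

Now fix $\kappa,\lambda>0$, and let $h=\lfloor\kappa\ln n\rfloor$ and $m=\lfloor\lambda n\rfloor$. Define
$$\psi(v)=\int_0^v\ln(1+w/\lambda)\,dw,\qquad J(\lambda)=\psi(1)=(1+\lambda)\ln(1+1/\lambda)-1 .$$
Below, $\delta>0$ is a constant that may decrease from line to line.

With probability $1-n^{-\omega(1)}$, all cells have size at most $R=\lceil\ln n/\sqrt{\ln\ln n}\rceil=o(h)$. Changing one entry changes at most two truncated cell sizes $\min(N,R)$, and affects the truncated sizes of $O(R)$ examples. McDiarmid's inequality therefore gives the following fact.

**(C)** Take a function, bounded by $n^{o(1)}$, of the truncated sizes of an example's own cells, and average it over one class. The average is within $n^{-1/3}$ of its mean with probability $1-n^{-\omega(1)}$. The same holds for such a function of $\min(N_{c,r}(x),R)$ averaged over $x$.

**Theorem 3 (Long contexts).** *If $\kappa J(\lambda)>1$, there is $\gamma>0$ such that the following rule gives perfect recall w.h.p.: store every example once, then add five copies of each example whose smallest margin is below $\gamma h$. If $\kappa J(\lambda)<1$, then w.h.p. no nonnegative multiplicities give perfect recall.*

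*Proof of achievability.* The variable $X_{jc}=\sum_{i\ne j:y_i=c}O_{ij}$ is binomial with mean $(\lambda+o(1))h$. For fixed $v>0$,
$$\mathbb P(X_{jc}\ge(\lambda+v)h)\le n^{-\kappa\psi(v)+o(1)},\qquad\mathbb P(X_{jc}\le(\lambda-v)h)\le n^{-\kappa v^2/(2\lambda)+o(1)}.$$
We have $\psi(3)\ge3J(\lambda)$ and $1/(2\lambda)\ge J(\lambda)$. So w.h.p. all $X_{jc}$ lie between $(\lambda-2)h$ and $(\lambda+3)h$, and all initial margins are at least $-4h$. Also, w.h.p. distinct examples agree in at most four positions.

Choose $\gamma>0$ small enough that $\kappa\psi(1-3\gamma)>1$. Call $j$ *suspect* if $X_{j,y_j}\le(\lambda-\gamma)h$, or if $X_{jc}\ge(\lambda+1-3\gamma)h$ for some $c\ne y_j$. Other examples have margins above $2\gamma h$.

W.h.p. each class has at most $n^{1-\delta}$ suspects. For the first condition, this follows from the lower tail and (C). For the second, let $P_c$ be the probability, given class $c$, that a uniform context has at least $(\lambda+1-3\gamma)h$ matches with that class. Markov's inequality gives $\sum_cP_c\le n^{-\delta}$ w.h.p. Now apply Chernoff's bound within each class, conditionally on the others.

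Fix $j$ and $c\ne y_j$. Consider the examples of class $c$ that remain suspect when $j$ is deleted. This set is independent of $s_j$. It contains every rehearsed example of class $c$, because deleting $j$ changes their margins by at most four.

When this set has size at most $n^{1-\delta}$, each position of $s_j$ matches it independently with probability at most $n^{-\delta}$. Hence w.h.p. only $O(1)$ positions match, simultaneously for all $(j,c)$. Rehearsal thus adds $O(R)=o(h)$ to every competing term of $\Delta_{jc}$. It adds at least $5h$ to the correct term of every rehearsed example. All margins become positive. ∎

*Proof of impossibility.* We construct nonnegative weights under which the sum of the margins is never positive.

At $\theta=1+1/\lambda$ we have $\lambda(\theta\ln\theta-\theta+1)=J(\lambda)$. Choose a slightly larger $\theta$ with $\kappa\lambda(\theta\ln\theta-\theta+1)<1$. Put
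$$\varphi(k)=\theta^ke^{-\lambda(\theta-1)},\qquad 2\gamma=\lambda\theta-\lambda-1>0 .$$

The sizes $N_{i,r}=N_{y_i,r}(s_{i,r})$ are independent across $r$, with law $1+\mathrm{Bin}(m-1,1/n)$. The variable $\lambda\varphi(N_{i,r})-N_{i,r}$ has mean $2\gamma+o(1)$ and is at least $-N_{i,r}$. By Chernoff's bound, its sum over $r$ is below $\gamma h$ with probability at most $n^{-\delta}$. Call $i$ *atypical* in that case, and set
$$z_{c,r}(x)=\varphi(N_{c,r}(x))+\frac{R+\gamma}{\lambda}\,\mathbf 1\{\text{the cell contains an atypical example}\}.$$
Then w.h.p. every example satisfies
$$\sum_r\lambda z_{y_i,r}(s_{i,r})\ge\sum_rN_{i,r}+\gamma h,\qquad\sum_rN_{i,r}=O(h).\tag{5}$$

Let $A(t)=\exp\bigl(\lambda(\theta^{1+t}-1)-(1+t)\lambda(\theta-1)\bigr)$. Its logarithmic derivative at zero is $\lambda(\theta\ln\theta-\theta+1)$. So we can fix $t,\sigma>0$ with $\kappa\ln A(t)\le t(1-2\sigma)$.

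By (C), each class has the following properties with probability $1-n^{-\omega(1)}$. All its values $z_{c,r}(x)$ are at most $n^{o(1)}$. At every position, the averages of $z_{c,r}$ and $z_{c,r}^{1+t}$ over tokens are $1\pm n^{-\delta}$ and $A(t)\pm n^{-\delta}$. For such a class, define
$$L_c(s)=\prod_rz_{c,r}(s_r),\qquad\beta_c(s)=\frac{L_c(s)}n\,\mathbf 1\{L_c(s)\le n^{1-\sigma}\}.$$
For any other class, put $\beta_c=0$.

For uniform $s$ with $s_r=x$, the mean of $L_c$ is $(1+o(1))z_{c,r}(x)$. Truncation removes at most
$$n^{-t(1-\sigma)}\,\mathbb E[L_c^{1+t}\mid s_r=x]\le n^{-t\sigma+o(1)}z_{c,r}(x).$$
Hence $\mathbb E[\beta_c(s)\mid s_r=x]=(1+o(1))z_{c,r}(x)/n$. By symmetry under token permutations, for each fixed $s$ the mean of $\beta_c(s)$ over class $c$ is $(1+o(1))/n$.

The weights $\beta_c$ are at most $n^{-\sigma}$, and $z$ is bounded below by a positive constant. Chernoff's bound therefore gives, w.h.p. and uniformly,
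$$\sum_{c\ne y_j}\beta_c(s_j)=1+o(1),\qquad\sum_{j:\,y_j\ne c,\ s_{j,r}=x}\beta_c(s_j)=(1+o(1))\lambda z_{c,r}(x).$$
The first sum has independent terms given $s_j$, and the second has independent terms given class $c$. For every $\alpha\ge0$, collecting the coefficient of each $\alpha_i$ yields
$$\sum_j\sum_{c\ne y_j}\beta_c(s_j)\Delta_{jc}=\sum_i\alpha_i\sum_r\Bigl[(1+o(1))N_{i,r}-(1+o(1))\lambda z_{y_i,r}(s_{i,r})\Bigr].$$
This is at most zero by (5), so the margins cannot all be positive. ∎

**Remark (Interpretation).** Since $J(\lambda)\sim1/(2\lambda)$, the threshold is asymptotic to $hn^2/(2\ln n)$ as $\kappa\to\infty$. This is $2\ln n$ table entries per association, the constant that Barnfield et al. (2026) obtain with unrestricted weights in the Gaussian model.

All our thresholds concern the ideal rule. Below them the margins are positive, so the recovery theorem of Straziota (2026) transfers perfect recall to untied randomized MeMo when its dimensions are large enough. We have not optimized those dimensions.

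## References

- J. A. Anderson. A simple neural network generating an interactive memory. *Mathematical Biosciences*, 1972.
- N. Barnfield, J. Kim, E. Nichani, J. D. Lee and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
- C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
- A. Giorlandino, S. Goldt and A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
- V. Gripon, J. Heusel, M. Löwe and F. Vermet. A comparative study of sparse associative memories. *Journal of Statistical Physics*, 2016.
- T. Kohonen. Correlation matrix memories. *IEEE Transactions on Computers*, 1972.
- M. Molloy. Cores in random hypergraphs and Boolean formulas. *Random Structures & Algorithms*, 2005.
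- J.-P. Nadal and A. Rau. Storage capacity of a Potts-perceptron. *Journal de Physique I*, 1991.
- D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combinatorics, Probability and Computing*, 2000.
- O. Riordan. The $k$-core and branching processes. *Combinatorics, Probability and Computing*, 2008.
- A. Straziota. Single-layer MeMo as a randomized Hamming-kernel classifier. arXiv preprint, September 2026.
- Y.-F. Wang, J. B. Cruz and J. H. Mulligan. Two coding strategies for bidirectional associative memory. *IEEE Transactions on Neural Networks*, 1990.
- Y.-F. Wang, J. B. Cruz and J. H. Mulligan. Guaranteed recall of all training pairs for bidirectional associative memory. *IEEE Transactions on Neural Networks*, 1991.
- D. J. Willshaw, O. P. Buneman and H. C. Longuet-Higgins. Non-holographic associative memory. *Nature*, 1969.
- F. M. Zanzotto et al. MeMo: Towards language models with associative memory mechanisms. 2025.
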